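\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[round]{natbib}

\newtheorem{defin}{Definition}
\newtheorem{lem}[defin]{Lemma}
\newtheorem{prop}[defin]{Proposition}
\newtheorem{thm}[defin]{Theorem}
\newtheorem{coro}[defin]{Corollary}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\Pa}{\mathrm{Pa}^*}
\newcommand{\Ch}{\mathrm{Ch}^*}
\newcommand{\De}{\mathrm{De}^*}

\title{A Short Proof of the Identification Invariance\\ of Clustering Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Merging several variables of a causal graph into one vertex may turn an
identifiable causal effect into a nonidentifiable one. Nyk\"anen, Tabell, Tikka
and Karvanen proved that this cannot happen to effects between the remaining
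variables when the cluster is plain, c-coherent or c-isolated. We prove all three
results with one short argument. An obstruction to identification in the
clustered graph is a nested pair of vertex sets, and the same pair is an
obstruction in the original graph after at most one enlargement of the outer set.
The only external result used is the hedge criterion. The argument needs a weaker
hypothesis than any of the three conditions, and it also covers effects in which
the whole cluster is a treatment or an outcome.
\end{abstract}

\section{Introduction}

A causal graph is easier to draw and to analyze when related variables share a
vertex. The price is a possible loss of information, since the edges hidden
inside a cluster may be what makes a causal effect identifiable. A clustering
that leaves the identifiability of an effect unchanged is said to be
\emph{identification invariant} for that effect.

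Earlier work falls into two groups. In the first, only the clustered graph is
known, and identifiability is studied over all graphs compatible with it
\citep{anand2023,ferreira2025}. In the second, the clustered graph is compared
with one given graph. \citet{tikka2023} and \citet{tabell2025} obtained
invariance results of this kind for transit clusters. The main result of
\citet[Theorems 19, 21 and 23]{nykanen2026} concerns the larger class of coherent
clusters: if such a cluster is \emph{plain}, \emph{c-coherent} or
\emph{c-isolated}, then clustering it is identification invariant for every
effect between variables outside it. \citet{tabell2026} apply this result to
clusters found algorithmically.

The proof of \citet{nykanen2026} is the only one we know of. In one direction it
relies on the validity of do-calculus in cluster graphs, proved by
\citet{anand2023}. In the other, it first establishes how directed paths meet the
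cluster and how ancestor sets correspond, both before and after an intervention.
For each of the three classes it then transports a hedge from the clustered graph
to the original graph, keeping track of two nested forests and their common root
set.

We simplify this proof in three ways. First, a hedge lies within one c-component,
and \emph{within the c-component of the cluster the three conditions are
instances of a single condition}. One argument therefore suffices. Second, we
describe a hedge by two vertex sets and name the cluster after one of its own
members. The inner set then passes to the original graph unchanged, and the only
thing left to repair is that one vertex may lack a child. No forests or root sets
have to be rebuilt. Third, we obtain the other direction by regrouping the
structural equations, with no use of do-calculus.

Several ingredients are borrowed. Comparing hedges before and after clustering
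goes back to \citet{tikka2023}. Coherence, the distinguished vertex of the cluster
and the insertion of a path from that vertex are due to \citet{nykanen2026}.
Hedges are described by vertex sets in \citet{akbari2025} and
\citet{shpitser2023}, and \citet[Lemma 1]{vaananen2026} note that the whole inner
set can serve as the root set. The regrouped model appears in \citet{anand2023}
and is also mentioned by \citet{nykanen2026}. We prove everything we use except
the hedge criterion, which concerns a single graph and is equally an input to the
earlier proof.

Section~\ref{sec:notation} fixes notation and restates the hedge criterion in
terms of sets. Section~\ref{sec:clustering} treats clustering and the easy
direction of invariance. The theorem is stated in Section~\ref{sec:invariance},
illustrated in Section~\ref{sec:demo} and discussed in
Section~\ref{sec:discussion}. The two appendices contain the complete proofs.

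\section{Notation and Definitions}\label{sec:notation}

A \emph{causal graph} $\cG$ has a finite vertex set $V$, directed edges $v\to w$
that form no directed cycle, and bidirected \emph{arcs} $v\leftrightarrow w$. An
arc stands for an unobserved vertex with two children. We adopt the following
conventions.
\begin{itemize}
\item $\Pa(W)$, $\Ch(W)$ and $\De(W)$ are the parents, children and descendants
of a set $W$ that lie in $V\setminus W$. A path may consist of a single vertex.
\item A nonempty set $W$ is \emph{c-connected} if any two of its vertices are
joined by a bidirected path inside $W$. The maximal c-connected sets are the
\emph{c-components} of $\cG$.
\end{itemize}

A \emph{model} for $\cG$ has an unobserved variable for each arc and an error term
for each vertex, all mutually independent. Each $X_v$ is given by a structural
equation in the variables of the parents of $v$, the variables of the arcs at $v$
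and the error term of $v$. State spaces are not prescribed, so any variable may be
a vector. The intervention $\Do(x_B)$ replaces the equations of $B$ by constants.
As usual, we consider only models with $p(x_V)>0$.

\begin{defin}[Identifiability]
For disjoint $A,B\subseteq V$, the effect $p(x_A\mid\Do(x_B))$ is identifiable in
$\cG$ if there is a functional $g$ such that $p(x_A\mid\Do(x_B))=g(p(x_V))$ in
every model for $\cG$.
\end{defin}

A \emph{c-forest} is a subgraph that is connected by its arcs and in which no
vertex has more than one child. Its childless vertices form its \emph{root set}.

\begin{defin}[Hedge]
A hedge for $p(x_A\mid\Do(x_B))$ is a pair of c-forests $\cF\subseteq\cF_*$ with
the same root set, such that $\cF_*$ meets $B$, $\cF$ does not, and every root has
a directed path to $A$ in $\cG$ that uses no edge into $B$.
\end{defin}

\begin{prop}[Hedge criterion]\label{prop:hedge}
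An effect is nonidentifiable in $\cG$ if and only if $\cG$ contains a hedge for it.
\end{prop}

The criterion is due to \citet{shpitser2006}; see
\citet[Proposition 1]{shpitser2023} for this formulation. We use it only through
the vertex sets of the two forests.

\begin{defin}[Witness]
A witness for $p(x_A\mid\Do(x_B))$ is a pair $(C,F)$ of c-connected sets with
$C\subseteq F$ such that
\begin{enumerate}[label=\textup{(W\arabic*)},leftmargin=4em,itemsep=0pt]
\item $F$ meets $B$;
\item every vertex of $C$ has a directed path to $A$ that contains no vertex of $B$;
\item every vertex of $F\setminus C$ has a child in $F$.
\end{enumerate}
\end{defin}

\begin{lem}\label{lem:witness}
An effect is nonidentifiable in $\cG$ if and only if it has a witness in $\cG$.
\end{lem}

The translation between hedges and witnesses is given in Appendix~\ref{app:lemmas}.

\section{Clustering in Causal Graphs}\label{sec:clustering}

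It is convenient to represent a cluster by one of its own members, so that vertex
sets of the clustered graph are also vertex sets of the original graph. The choice
of the member affects only a label.

\begin{defin}[Clustering]
Let $t\in T\subseteq V$. Clustering $T$ yields the graph $\cG'$ on
$V'=(V\setminus T)\cup\{t\}$ obtained by deleting the edges and arcs inside $T$,
moving every remaining endpoint in $T$ to $t$, and merging duplicates.
\end{defin}

We call $p(x_A\mid\Do(x_B))$ a \emph{macro effect} if each of $A$ and $B$ either
contains $T$ or is disjoint from it. Its counterpart in $\cG'$ is the effect of
$B'=B\cap V'$ on $A'=A\cap V'$.

\begin{defin}[Identification invariance]
Clustering $T$ is identification invariant for a macro effect if the effect is
identifiable in $\cG$ exactly when its counterpart is identifiable in $\cG'$. It
is universally identification invariant if this holds for all disjoint
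$A,B\subseteq V\setminus T$.
\end{defin}

The next definition is that of \citet{nykanen2026}, written out separately for the
observed and the unobserved parents of the cluster.

\begin{defin}[Coherence]
The set $T$ is coherent if the following hold for every $c\in\Ch(T)$, where in
both cases $m\ge1$ and $t_1,\dots,t_m\in T$:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=4em,itemsep=0pt]
\item for every $v\in\Pa(T)$ there is a path $v\to t_1\to\dots\to t_m\to c$;
\item for every $t_1\in T$ with an arc to $V\setminus T$ there is a path
$t_1\to\dots\to t_m\to c$.
\end{enumerate}
\end{defin}

A model for $\cG$ becomes a model for $\cG'$ once the vector $X_T$ is read as a
single variable. This gives one direction of invariance, as we verify in
Appendix~\ref{app:lemmas}.

\begin{lem}\label{lem:easy}
If $T$ is coherent, then $\cG'$ has no directed cycle. Moreover, any functional
that identifies the counterpart of a macro effect in $\cG'$ identifies the effect
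in $\cG$, with $x_T$ in place of $x_t$.
\end{lem}

\section{Identification Invariance of Clustering Operations}\label{sec:invariance}

We first recall the three conditions of \citet{nykanen2026}. Call $t\in T$ an
\emph{entry} of $T$ if every vertex of $\Pa(T)$ is a parent of $t$ and every arc
between $T$ and $V\setminus T$ has $t$ as an endpoint.

\begin{defin}[Plainness, c-coherence and c-isolation]
A coherent set $T$ is
\begin{itemize}[itemsep=0pt]
\item plain if no arc joins $T$ to $V\setminus T$;
\item c-coherent if it has an entry $t$ and, for every $c\in\Ch(T)$, there is a
path $t=t_0\to\dots\to t_m\to c$, $m\ge0$, such that $\{t_0,\dots,t_m\}$ is a
c-connected subset of $T$;
\item c-isolated if it has an entry and no bidirected path joins $T$ to $\De(T)$.
\end{itemize}
\end{defin}

Let $N$ be the set of vertices outside $T$ that are joined to $T$ by a bidirected
path. Then $N\cup\{t\}$ is the c-component of $t$ in $\cG'$, so a witness that
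contains $t$ has all its other vertices in $N$. Beyond coherence, we therefore
need assumptions only on how $T$ is attached to $N$.

\begin{defin}[Local c-coherence]\label{def:local}
A coherent set $T$ is locally c-coherent if there is a vertex $t\in T$ such that
the following hold in $\cG$:
\begin{enumerate}[label=\textup{(L\arabic*)},leftmargin=4em,itemsep=0pt]
\item every vertex of $N$ with a directed edge into $T$ has a directed edge into
$t$, and every vertex of $N$ with an arc to $T$ has an arc to $t$;
\item for every $c\in N\cap\Ch(T)$ there is a c-connected set $P$ with
$t\in P\subseteq T$, each vertex of which has a child in $P\cup\{c\}$.
\end{enumerate}
\end{defin}

\begin{thm}\label{thm:main}
Clustering a locally c-coherent set is identification invariant for every macro
effect.
\end{thm}

The proof, given in Appendix~\ref{app:main}, shows that if $(C,F)$ is a witness in
$\cG'$, then either $(C,F)$ or $(C,F\cup P)$ is a witness in $\cG$. The three
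theorems of \citet{nykanen2026} are special cases.

\begin{coro}\label{cor:main}
Clustering a plain, c-coherent or c-isolated set is universally identification
invariant.
\end{coro}

\section{Demonstration}\label{sec:demo}

Consider the set $T=\{t,s\}$ in Figure~\ref{fig:demo}. It is coherent because of
the paths $w\to s\to b$ and $t\to s\to b$. It is not plain, and it has no entry,
since the arcs leave $T$ from $t$ while $w$ is a parent of $s$ only. Thus it
belongs to none of the three classes. However, $N=\{a,b\}$ does not contain $w$,
and $T$ is locally c-coherent with $P=\{t,s\}$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[v,fill=green!20] (t) at (0,0) {$t$};
\node[v,fill=green!20] (s) at (1.6,0) {$s$};
\node[v] (b) at (3.2,0) {$b$};
\node[v] (a) at (4.8,0) {$a$};
\node[v] (w) at (1.6,-1.3) {$w$};
\path[->] (t) edge (s) (s) edge (b) (b) edge (a) (w) edge (s);
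\path[<->,dashed] (t) edge[bend right=45] (s)
  (t) edge[bend left=35] (b) (t) edge[bend left=50] (a);
\node[v,fill=green!20] (t2) at (7.5,0) {$t$};
\node[v] (b2) at (9.1,0) {$b$};
\node[v] (a2) at (10.7,0) {$a$};
\node[v] (w2) at (7.5,-1.3) {$w$};
\path[->] (t2) edge (b2) (b2) edge (a2) (w2) edge (t2);
\path[<->,dashed] (t2) edge[bend left=35] (b2) (t2) edge[bend left=55] (a2);
\end{tikzpicture}
\caption{A graph $\cG$ (left) and the graph $\cG'$ obtained by clustering
$\{t,s\}$ (right).}
\label{fig:demo}
\end{figure}

In $\cG'$ the effect $p(x_a\mid\Do(x_b))$ has the witness $C=\{a\}$,
$F=\{a,b,t\}$. In $\cG$ this pair fails only because $t$ has no child in $F$.
Adding $P$ gives the witness $(\{a\},\{a,b,t,s\})$.

Now delete the arc $t\leftrightarrow s$. The graph $\cG'$ stays the same, and
coherence and (L1) still hold. A witness in $\cG$ would have $C=\{a\}$ by (W2).
The set $F$ would contain $b$ by (W1), then $t$ by c-connectedness, and then $s$ by
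(W3). This is impossible, as $s$ has no arcs. The effect is now identifiable in
$\cG$ but not in $\cG'$, so (L2) cannot be omitted from Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

Plainness, c-coherence and c-isolation give invariance for the same reason, and
each part of the common hypothesis has one task when a witness is carried to the
original graph. Condition (L1) preserves the arcs and the incoming edges at $t$,
coherence preserves the paths to the outcome, and (L2) supplies a child of $t$.

The consequences drawn by \citet{nykanen2026} remain available. Identifying
functionals transfer by Lemma~\ref{lem:easy}. Invariant clusterings can be
iterated, because equivalences compose. Nonidentifiability may also be established
after deleting edges or arcs, because a witness in a subgraph is a witness in the
whole graph. Local c-coherence is a sufficient condition, and we do not address
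their open question of finding structural conditions that are also necessary.

\appendix

\section{Proofs for Sections \ref{sec:notation} and \ref{sec:clustering}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
By Proposition~\ref{prop:hedge}, it suffices to pass between hedges and witnesses.
Given a hedge, let $C\subseteq F$ be the vertex sets of $\cF\subseteq\cF_*$. They
are c-connected and satisfy (W1). From any vertex of $C$ we can follow $\cF$ to a
root and continue to $A$ without meeting $B$, which gives (W2). A vertex of
$F\setminus C$ is not a root, which gives (W3).

Given a witness, let $\cF$ consist of $C$ and the arcs inside it. Let $\cF_*$
consist of $F$, the arcs inside it, and one edge from each vertex of $F\setminus C$
to a child in $F$. These are nested c-forests with root set $C$, and they form a
hedge by (W1) and (W2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:easy}]
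A directed cycle in $\cG'$ would have to contain a segment $v\to t\to c$, and (C1)
would expand it into a directed cycle in $\cG$.

Take a model for $\cG$ and substitute the equations of $T$ into one another in
topological order. This expresses $X_T$ as a function of $X_{\Pa(T)}$, the
variables of the arcs leaving $T$, and one error term, which collects the error
terms of $T$ and the variables of the arcs inside $T$. Let each child of $T$ read
the coordinates of $X_T$ that it needs, and combine the variables of merged arcs
into vectors. The result is a model for $\cG'$ with $X_T$ at the vertex $t$. The
two systems of equations have the same solutions, and this remains true under
$\Do(x_B)$, because $B$ contains all of $T$ or none of it. The two models thus
have the same observed distribution and the same effect, so a functional valid in
all models for $\cG'$ is valid in all models for $\cG$.
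\end{proof}

\section{Proofs for Section \ref{sec:invariance}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Represent $T$ by the vertex $t$ of Definition~\ref{def:local}. By
Lemmas~\ref{lem:witness} and~\ref{lem:easy}, it suffices to turn a witness $(C,F)$
for the effect of $B'$ on $A'$ in $\cG'$ into a witness for the effect of $B$ on
$A$ in $\cG$. We check the same pair in $\cG$.

If $t\in F$, then $F\setminus\{t\}\subseteq N$, so (L1) applies to these vertices.
Hence, whether or not $t\in F$, \emph{all edges and arcs of $\cG'$ inside $F$ are
present in $\cG$, except possibly directed edges out of $t$}. In particular, $C$
and $F$ are c-connected in $\cG$.

\smallskip\noindent
(W1) holds because $B'\subseteq B$.

\smallskip\noindent
(W2) Take a directed path in $\cG'$ from a given vertex of $C$ to $A'$ that avoids
$B'$. If it misses $t$, it already serves in $\cG$. Otherwise $t\notin B'$, so
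$T\cap B=\emptyset$ and we may route the path through $T$.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item If $t$ is its last vertex, then $T\subseteq A$, and we stop on reaching $T$.
\item If $t$ is an inner vertex, we expand it by (C1).
\item If the path starts with an edge $t\to c$, then $t\in F$. Since $F$ is
c-connected in $\cG$ and also contains a vertex of $B$, some arc of $\cG$ joins $t$
to $F\setminus\{t\}\subseteq V\setminus T$. We expand the first edge by (C2).
\end{itemize}

\noindent
(W3) holds at every vertex other than $t$, so we are done unless
$t\in F\setminus C$. In that case $t$ has a child $c\in F$ in $\cG'$, and
$c\in N\cap\Ch(T)$. Take $P$ from (L2). The set $F\cup P$ is c-connected, because
$F$ and $P$ share $t$. Every vertex of $P$, including $t$, has a child in
$P\cup\{c\}\subseteq F\cup P$. Thus $(C,F\cup P)$ is a witness in $\cG$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
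If $T$ is plain, then $N=\emptyset$, and (L1) and (L2) are vacuous for any
$t\in T$. In the other two cases the entry satisfies (L1). If $T$ is c-isolated,
then $N\cap\Ch(T)=\emptyset$ and (L2) is vacuous. If $T$ is c-coherent, then (L2)
holds with $P=\{t_0,\dots,t_m\}$. Theorem~\ref{thm:main} applies in each case, and
every effect with $A,B\subseteq V\setminus T$ is a macro effect.
\end{proof}

\end{document}
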